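# Polynomial-Time Estimation of Non-Parametric Choice Models from Random Assortments of Any Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

The standard methods for fitting a distribution over rankings to choice data repeatedly solve an NP-hard ranking problem. We show that this obstacle disappears once there are enough random assortments, whatever their size. Suppose that $m\ge(2n/k)^{C\log(1/\epsilon)}\log n$ assortments of size $k$ are drawn from $n$ items. Then, with high probability and for every data vector, one can compute in time $\mathrm{poly}(m)\,n^{\mathrm{poly}(1/\epsilon)}$ a model with $O(k/\epsilon^2)$ rankings whose average $\ell_1$ error is within $\epsilon$ of the best possible. The exponents do not depend on $k$, and the data need not come from rational consumers. The result also covers independent offers, category quotas, adaptively tilted designs and dynamically updated data. Under standard hardness hypotheses, the exponent $\log(1/\epsilon)$ in the number of assortments is optimal up to a constant factor, and the ranking problem needs a running-time exponent polynomial in $1/\epsilon$.

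## 1 Introduction

A non-parametric choice model describes a population of consumers by a probability distribution over rankings of $n$ items. Each consumer takes her favorite item from the assortment she is offered. The model contains every random utility model, so the analyst need not commit to a parametric family. The price of this generality is computational, since there are $n!$ parameters.

Ho-Nguyen and Kılınç-Karzan [18] showed how to approach the best-fitting model in few iterations, even while the data keep changing. Each iteration, however, optimizes a linear function over all rankings. They identify this NP-hard subproblem as the chief weakness of their methods, and point out that earlier methods share it. For worst-case assortments the difficulty is inherent (Remark 3.1). But assortments in choice experiments, including the simulations of [18], are often drawn at random. We ask whether the best-fitting model can then be approximated in polynomial time, and how many assortments this takes.

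**Related literature.** Estimation by constraint sampling or column generation goes back to Farias et al. [15], van Ryzin and Vulcano [23] and Bertsimas and Mišić [8]; see Costa et al. [13] for a recent implementation. Jagabathula and Rusmevichientong [19] study the error of the best-fitting model as a measure of the limit of rationality, and compute it efficiently for specially structured assortment collections.

Approximation schemes are available at the two extremes of assortment size.

- For constant size $k$ and dense collections, they were obtained by Almanza et al. [2] ($k=2$) and Chierichetti et al. [12], in the tradition of dense ordering problems [4]. For Boolean constraints of constant arity, d'Orsi and Trevisan [14] allow sparser random collections with adversarial signs.
- When each item is offered independently with constant probability, only the first $O(\log(1/\epsilon))$ positions of a ranking matter, and these can be enumerated.

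In between, for instance at $k=\sqrt n$, neither approach takes polynomial time. A similar gap occurs for the closely related coverage functions. Feldman and Kothari [16] learn them agnostically under every product distribution, but their agnostic learner returns a member of the class only when the marginals are bounded away from $0$ and $1$.

**Our contributions.** We give what is, to our knowledge, the first polynomial-time approximation scheme for the best-fitting non-parametric choice model that works for all assortment sizes.

1. We isolate a deterministic condition on the assortments, and show that it holds for samples from a wide class of designs (Theorem 3.1).
2. Under this condition we solve the NP-hard subproblem to additive accuracy $\epsilon$, for every cost vector, by rounding one linear program of polynomial size (Theorem 3.2). This is our main result.
3. We deduce polynomial-time static and dynamic estimation of a sparse model, with guarantees on unseen assortments (Theorem 3.3 and Corollary 3.1).
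4. We show that both exponents have the right form. With too few random assortments, estimation is as hard as detecting sparse noisy parities (Theorem 4.1), so *adding* assortments turns a hard problem into a tractable one. The subproblem cannot be solved in time $f(\epsilon)(mn)^{o(\epsilon^{-1/8})}$ under the randomized exponential time hypothesis (Theorem 4.2).

Cutting a ranking into blocks is an idea from [4]. Rounding a relaxation by conditioning is due to Barak et al. [6] and others [10, 24], and Barman [7] uses norm bounds to remove dimension dependence in related bilinear problems. The new ingredients here are a relaxation that samples only from the top of a ranking, and a smoothness estimate (Lemma A.1) that makes the number of conditioning steps independent of both $n$ and $k$. Our results concern complexity; the linear program is far too large to compete with integer programming on small instances.

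**Notation.** We write $[n]=\{1,\dots,n\}$, $S_n$ for the set of rankings of $[n]$, $\Delta(\Omega)$ for the distributions on a finite set $\Omega$, and $\mathbb 1(\cdot)$ for an indicator. For $z\in\mathbb R^n$ and $B\subseteq[n]$, let $z(B)=\sum_{i\in B}z_i$, and let $|z|$ be the entrywise absolute value. For positive weights $\pi$, let $\pi^U=\prod_{i\in U}\pi_i$ and $\|z\|_\pi^2=\sum_i\pi_iz_i^2$. Throughout, $n\ge2$ and $\epsilon,\beta\in(0,1/2]$. Running times suppress polynomial factors in the bit length of the data.

## 2 Data and Model

We use the model of [18]. There are assortments $A_1,\dots,A_m\subseteq[n]$, possibly with repetitions. Item 1 is the no-buy option and lies in all of them; the other items are called products. Put $N=\sum_j|A_j|$ and $\bar k=N/m$. The symbols $\hat{\mathbb P}$ and $\hat{\mathbb E}$ refer to $A=A_j$ with $j$ uniform in $[m]$.

For $\sigma\in S_n$, let $a_{ij}(\sigma)=1$ if $i$ is the first item of $A_j$ under $\sigma$, and $a_{ij}(\sigma)=0$ otherwise. The choice probabilities that non-parametric models can produce form the polytope
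$$X=\mathrm{conv}\{a(\sigma):\sigma\in S_n\}\subseteq Z:=\prod_{j\in[m]}\Delta(A_j).$$
The data are an arbitrary vector $p=(p_j)_{j\in[m]}\in Z$ of choice frequencies. We never assume that $p\in X$.

A *design* is a distribution over assortments. We work with the following class.

**Definition 2.1.** Let $K\ge1$ be an integer and $\pi\in(0,1]^n$. A design is *$K$-diffuse with weights $\pi$* if, for all $B\subseteq[n]$, all nonempty $U\subseteq[n]$, and all $z\in\mathbb R^n$ with $\langle\pi,z\rangle=0$,
$$\mathbb P[A\cap B=\emptyset]\le Ke^{-\pi(B)/K},\qquad \mathbb P[U\subseteq A]\le K^{|U|}\pi^U,$$
$$\mathbb E\big[\mathbb 1(U\subseteq A)\,z(A\setminus U)^2\big]\le K^{|U|}\pi^U\|z\|_\pi^2 .$$

One may think of $\pi_i$ as the probability that item $i$ is offered. The three inequalities say that heavy sets are rarely missed, that no items are offered together unusually often, and that linear statistics fluctuate no more than under independence, up to constants. All three are linear in the design, so they are preserved by mixing designs with the same $K$ and $\pi$.

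**Proposition 2.1.**

1. Partition the products into categories that are sampled independently. Suppose each category is a single product offered with some positive probability, or contributes a uniformly random subset of prescribed positive size. More generally, a category may follow any strongly Rayleigh distribution [9] on sets of a fixed size with positive marginals. Then the design is $3$-diffuse with weights $\pi_i=\mathbb P[i\in A]$.
2. Let $c\ge1$ be an integer and $1\le k\le n-1$. Draw a size from any distribution on $[k/c,k]$, and offer a uniformly random set of that many products. This design is $\max\{6,c\}$-diffuse with $\pi_1=1$ and $\pi_i=k/(n-1)$ for $i>1$.
3. A design whose density with respect to a $K$-diffuse design is at most the integer $c$ is $cK$-diffuse with the same weights.

Part 1 includes independent offers with arbitrary probabilities, and uniform $k$-subsets for every $k$. Part 3 lets a firm tilt these designs, or condition on any event of constant probability. For example, the uniform distribution on sets of at most half the products, used in [18], is $6$-diffuse.

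## 3 Polynomial-Time Estimation of a Non-Parametric Choice Model

We consider the estimation problem
$$\min_{x\in X}D(x,p),\qquad D(x,p)=\frac1m\sum_{j\in[m]}d_j(x_j,p_j).\tag{1}$$
Each $d_j$ is convex in its first argument, and at every point has a computable subgradient with entries in $[-G,G]$. The main example is $d_j(x_j,p_j)=\|x_j-p_j\|_1$, with $G=1$, which is the objective of [8] divided by $m$.

After rescaling, the combinatorial subproblem of [18, Section 3.3] is
$$\max_{\sigma\in S_n}R(\sigma),\qquad R(\sigma)=\frac1m\sum_{j\in[m]}\sum_{i\in A_j}c_{ij}a_{ij}(\sigma),\qquad c\in[0,1]^N.\tag{2}$$
Inside $\hat{\mathbb E}$ we write $c_i$ for $c_{ij}$. Proofs for Sections 2 and 3 are in Appendix A.

### 3.1 A Condition on the Assortments

Given an integer $K\ge1$ and an accuracy $\epsilon$, put
$$L=\lceil1+K\ln(5K/\epsilon)\rceil,\qquad r=8KL,\qquad \zeta=\frac{\epsilon}{15KL^2e^{KL}}.\tag{3}$$
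For fixed $K$ we have $L,r=O(\log(1/\epsilon))$ and $1/\zeta=\mathrm{poly}(1/\epsilon)$.

**Assumption 3.1.** We are given weights $\pi\in(0,1]^n$ such that:

(a) $\hat{\mathbb P}[A\cap B=\emptyset]\le\epsilon/5$ whenever $\pi(B)\ge L-1$;

(b) $\hat{\mathbb P}[U\subseteq A]\le K^{|U|}\pi^U$ whenever $1\le|U|\le r+1$;

(c) whenever $1\le|U|\le r-1$ and $\langle\pi,z\rangle=0$,
$$\hat{\mathbb E}\big[\mathbb 1(U\subseteq A)\,z(A\setminus U)^2\big]\le K^{|U|}\pi^U\big(\|z\|_\pi^2+\zeta^2\langle\pi,|z|\rangle^2\big).$$

The assumption involves neither $p$ nor $c$. Once it holds, these may be chosen by an adversary who has seen the assortments.

**Theorem 3.1.** Suppose that each $A_j$, conditionally on the past, is drawn from a $K_0$-diffuse design with the same weights $\pi\in[\kappa,1]^n$. Let $K=2K_0$. Then Assumption 3.1 holds with probability at least $1-\beta$, provided that
$$m\ge m_0:=(r+1)\,\zeta^{-4}\kappa^{-(2r+3)}\ln(8n/\beta).$$
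For fixed $K_0$, we have $m_0\le(2/\kappa)^{O(\log(1/\epsilon))}\log(n/\beta)$.

For uniform $k$-subsets we may take $\kappa=k/n$, which gives the bound in the abstract. The design may change from one assortment to the next in response to past sales.

**Remark 3.1.** Some condition on the assortments is needed. Given a directed graph, take the assortment $\{1,u,v\}$ for each arc $(u,v)$, with data concentrated on $u$. With the $\ell_1$ distance, (1) becomes the maximum acyclic subgraph problem. That problem is MAX SNP-hard [22], so it has no approximation scheme unless P $=$ NP.

**Remark 3.2.** Randomness is not needed. Suppose that $\hat{\mathbb P}[U\subseteq A]=\pi^U$ for all $|U|\le r+1$, as for the orthogonal arrays used in choice experiments [21], taken with strength $r+1$. Then (b) and (c) hold with $K=3$ by Proposition 2.1. For (a), pass to a subset of $B$ with weight in $[L-1,L]$. The Bonferroni inequalities bound the frequency of missing it by $e^{-(L-1)}+2L^r/r!\le\epsilon/5$.

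### 3.2 Combinatorial Subproblem via Linear Programming

Let
$$\ell=\min\{L,\pi([n])\},\qquad q=\lceil3K^2L^2/\epsilon\rceil,\qquad M=r\lceil q/\zeta^2\rceil+1,\qquad\Omega=[n]\times[q].$$
Picture the items as intervals of lengths $\pi_i$, laid end to end in the order of a ranking. Cut the initial segment of length $\ell$ into $q$ equal blocks. A uniform point of this segment determines an item and a block, and the law of this pair lies in the polytope
$$\mathcal N=\Big\{\nu\in\Delta(\Omega):\ \sum_b\nu(i,b)\le\frac{\pi_i}{\ell}\ \ \forall i,\qquad\sum_i\nu(i,b)=\frac1q\ \ \forall b\Big\}.$$

Conversely, each $\nu\in\mathcal N$ defines a random ranking $\sigma_\nu$. Independently of the other items, item $i$ receives label $b\in[q]$ with probability $\xi_{ib}:=\ell\nu(i,b)/\pi_i$, and label $\infty$ otherwise. Items are sorted by label, with ties broken by index.

We approximate the expected reward of $\sigma_\nu$ by truncated inclusion–exclusion. For $(i_0,b_0),\dots,(i_d,b_d)\in\Omega$ and $V=\{i_0,\dots,i_d\}$, set
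$$h_d\big((i_0,b_0),\dots,(i_d,b_d)\big)=\mathbb 1(|V|=d+1)\;\mathbb 1(b_1,\dots,b_d<b_0)\;\frac{\hat{\mathbb E}[c_{i_0}\mathbb 1(V\subseteq A)]}{\pi^V}.$$
Argument $0$ stands for the chosen item, and the others for items that could displace it. For a law $\mu$ of $(\omega_1,\dots,\omega_M)\in\Omega^M$, define
$$\Phi(\mu)=\sum_{d=0}^{r-1}\frac{(-1)^d\ell^{d+1}}{d!}\,\mathbb E_\mu\, h_d(\omega_1,\dots,\omega_{d+1}),\qquad\varphi(\nu)=\Phi(\nu^{\otimes M}).$$

**Proposition 3.1.** Under Assumption 3.1, we have $\max_{\nu\in\mathcal N}\varphi(\nu)\ge\max_\sigma R(\sigma)-2\epsilon/5$. Moreover, $\mathbb E\,R(\sigma_\nu)\ge\varphi(\nu)-2\epsilon/5$ for every $\nu\in\mathcal N$.

The polynomial $\varphi$ need not be concave, so we relax independence to exchangeability:
$$\max_{\mu\in\Delta(\Omega^M)}\Big\{\Phi(\mu):\ \mu\text{ is exchangeable},\quad\mu(w,\cdot)\in\mu(w)\,\mathcal N\ \ \forall w\in\Omega^{M-1}\Big\}.\tag{4}$$
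Here $\mu(w)=\sum_\omega\mu(w,\omega)$, so the last constraint places the conditional law of $\omega_M$ in $\mathcal N$. Problem (4) is a linear program with $(nq)^M$ variables, and $\nu^{\otimes M}$ is feasible for every $\nu\in\mathcal N$. The next result shows that the relaxation loses little.

**Proposition 3.2.** Suppose that Assumption 3.1 holds and that $\mu$ is feasible for (4). Then there are $0\le s<M$ and $w\in\Omega^s$ of positive probability such that the law $\nu$ of $\omega_M$ given $(\omega_1,\dots,\omega_s)=w$ lies in $\mathcal N$ and satisfies $\varphi(\nu)\ge\Phi(\mu)-\epsilon/5$.

This is a de Finetti-type statement in which $M$ is independent of $n$ and of the assortment sizes. For assortments of size $k$, the usual entropy argument would need $M$ to grow like $\log k$, because the relevant part of a ranking contains only about a $1/k$ fraction of the items. We use a weighted Euclidean norm instead, which is bounded on $\mathcal N$ independently of $k$. Condition (c) makes $h_d$ Lipschitz in this norm in arguments $1,\dots,d$, up to a small additive error. No such bound is available for argument $0$, and the proof is arranged so that none is needed.

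> **Algorithm 1.** Approximate solution of (2).
>
> 1. Compute an optimal solution $\mu$ of (4).
> 2. Among the laws of $\omega_M$ given $(\omega_1,\dots,\omega_s)=w$, over all $0\le s<M$ and all $w$ of positive probability, select $\nu$ maximizing $\varphi$.
> 3. Fix the labels of $\sigma_\nu$ one at a time, never decreasing the conditional expectation of $R$. Return the resulting ranking $\hat\sigma$.

**Theorem 3.2.** Suppose that Assumption 3.1 holds. For every $c\in[0,1]^N$, Algorithm 1 returns a ranking with
$$R(\hat\sigma)\ge\max_{\sigma\in S_n}R(\sigma)-\epsilon .$$
The algorithm is deterministic and runs in time $\mathrm{poly}(m)\,n^{(1/\epsilon)^C}$, where $C$ depends only on $K$.

### 3.3 Dynamic Estimation via Regret Minimization

As in [18], we now see only estimates $p^1,p^2,\dots\in Z$ of $p$. Let $e_t=\sup_{x\in Z}|D(x,p^t)-D(x,p)|$. For the $\ell_1$ distance, $e_t\le D(p^t,p)$, and in the static setting $e_t=0$.

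We insert Algorithm 1 into a variant of the dual approach of [18]. An auxiliary variable $u$ replaces the convex conjugate, as in the splitting used by Asgari and Neely [5].

> **Algorithm 2.** Dynamic estimation.
>
> Start from any $u^1\in Z$ and $y^1=0$. For $t=1,2,\dots$:
>
> 1. Obtain $\sigma^t$ from Algorithm 1 with $c_{ij}=(G-y^t_{ij})/(2G)$.
> 2. Let $g^t\in[-G,G]^N$ collect subgradients of the functions $d_j(\cdot,p_j^t)$ at $u_j^t$.
> 3. Using Euclidean projections, set
> $$u^{t+1}=\mathrm{Proj}_Z\Big(u^t-\frac{g^t-y^t}{G\sqrt{2\bar kt}}\Big),\qquad y^{t+1}=\mathrm{Proj}_{[-G,G]^N}\Big(y^t+G\sqrt{2\bar k/t}\,\big(a(\sigma^t)-u^t\big)\Big).$$
>
> The model at time $T$ is uniform on $\sigma^1,\dots,\sigma^T$, with choice probabilities $x^T=\frac1T\sum_{t\le T}a(\sigma^t)$.

**Theorem 3.3.** Suppose that Assumption 3.1 holds. For every $p$, every sequence $\{p^t\}$ and every $T\ge1$,
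$$D(x^T,p)-\min_{x\in X}D(x,p)\le2G\epsilon+9G\sqrt{\frac{\bar k}{T}}+\frac2T\sum_{t=1}^Te_t .$$
Each iteration takes time $\mathrm{poly}(m)\,n^{(1/\epsilon)^C}$.

Thus $\lceil\bar k/\epsilon^2\rceil$ rankings give error at most $11G\epsilon$ in the static setting. As in [18], the last term vanishes whenever $e_t\to0$, at any rate. The guarantee extends to assortments that were never offered.

**Corollary 3.1.** Suppose that consumers choose independently from each assortment $A$ according to an arbitrary distribution $p(A)\in\Delta(A)$. For $\lambda\in\Delta(S_n)$ with choice probabilities $x_\lambda(A)$, let
$$\mathrm{err}(\lambda)=\mathbb E\|x_\lambda(A)-p(A)\|_1,$$
where $A$ follows a $K_0$-diffuse design with known weights in $[\kappa,1]^n$. Draw $m\ge m_0+C'\epsilon^{-4}n^2\ln(n/\beta)$ independent assortments, where $C'$ is an absolute constant, and observe $\lceil n/\epsilon^2\rceil$ choices from each. Run Algorithm 2 on the empirical frequencies, with the $\ell_1$ distance, for $\lceil\bar k/\epsilon^2\rceil$ iterations. With probability at least $1-2\beta$, its model $\hat\lambda$ satisfies
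$$\mathrm{err}(\hat\lambda)\le\min_\lambda\mathrm{err}(\lambda)+17\epsilon .$$

**Remark 3.3.** For assortments of size at most $k$ and $\gamma\in(0,1)$, the distance $d_j(x_j,p_j)=\mathrm{KL}\big(p_j,(1-\gamma)x_j+\gamma\mathbf 1/|A_j|\big)$ has $G=k/\gamma$. It exceeds $\mathrm{KL}(p_j,x_j)$ by at most $-\ln(1-\gamma)$. Mixing the output with the uniform distribution on $S_n$ therefore gives an approximation scheme for maximum likelihood with equally weighted assortments, when $k$ is bounded. We do not obtain one for the likelihood with unbounded $k$, nor for the maximum error over all assortments.

## 4 Computational Limits

We next show that neither exponent in Section 3 is an artifact of the analysis. A possibly randomized algorithm *succeeds* on a design if, for every rule that assigns data to the assortments drawn, it returns an $\epsilon$-optimal solution with probability at least $0.9$. Solutions of (1) are given as lists of weighted rankings. Proofs are in Appendix B.

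The first result uses the sparse noisy parity hypothesis [1, 3]. Sum-of-squares lower bounds support it for every $\theta<1/2$ [20].

**Assumption 4.1.** There is $\theta>0$ such that the following holds for every sufficiently large fixed $d$. Draw $\lfloor n_0^{\theta d}\rfloor$ independent uniform $d$-subsets of $[n_0]$, each with a binary label. In the null case, the labels are independent and uniform. In the planted case, a uniform $z\in\{0,1\}^{n_0}$ is drawn, and the label of $S$ is $z(S)\bmod2$, flipped independently with probability $1/4$. No randomized polynomial-time algorithm distinguishes the two cases with advantage $1/2$ for infinitely many $n_0$.

**Theorem 4.1.** Suppose that Assumption 4.1 holds, and fix a sufficiently small $\epsilon$. Let $n=n(s)$ be efficiently computable, with $s\ln(1/\epsilon)<n\le s^{O(1)}$. Offer each product independently with probability $\kappa=1/s$, and draw
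$$m=\big\lfloor\kappa^{-(\theta/2)\ln(1/\epsilon)}\big\rfloor$$
assortments. No polynomial-time algorithm for (1) with the $\ell_1$ distance succeeds for all large $s$.

Together with Theorems 3.1 and 3.3, this places the threshold for polynomial-time estimation at $m=(n/k)^{\Theta(\log(1/\epsilon))}$, for expected assortment sizes $k$ ranging from $\Theta(\log(1/\epsilon))$ to $n^{1-\Omega(1)}$.

For the second result, recall that an $f(w)n_0^{o(w)}$-time algorithm for detecting a $w$-clique in an $n_0$-vertex graph would refute the exponential time hypothesis [11]. The same reduction applies to randomized algorithms.

**Theorem 4.2.** Under the randomized exponential time hypothesis, no algorithm for (2) succeeds in time $f(\epsilon)(mn)^{o(\epsilon^{-1/8})}$ for a computable $f$. This remains true when products are offered independently with a common probability depending only on $\epsilon$, and $m\ge m_0$.

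The bound carries over to the class of problems (1). Take $d_j(x_j,p_j)=|\langle c_j,x_j-p_j\rangle|$, with $p_j$ concentrated on an item of largest reward; then (1) is equivalent to (2). Whether the $\ell_1$ distance in particular admits a faster scheme remains open.

## A Proofs for Sections 2 and 3

*Proof of Proposition 2.1.* In part 1, regard the no-buy option as a category of its own. The design has three properties:

- Conditionally on any event $U\subseteq A$ of positive probability, the indicators of distinct items have nonpositive covariance.
- For any such event, $\mathbb E[|A|\mid U\subseteq A]\ge\mathbb E|A|$.
- For every $B$, $\mathbb P[A\cap B=\emptyset]\le\prod_{i\in B}(1-\pi_i)\le e^{-\pi(B)}$.

These are clear for a single item. For a category of fixed size, the second is an equality. The other two hold because strongly Rayleigh measures, which include uniform subsets of a given size, are closed under conditioning and negatively associated [9]. All three properties pass to independent unions over disjoint categories.

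The third property gives the first inequality of Definition 2.1. Fix $U$ with $\mathbb P[U\subseteq A]>0$, and let $\pi'_l=\mathbb P[l\in A\setminus U\mid U\subseteq A]$. Adding the items of $U$ one at a time and using the first property gives $\pi'_l\le\pi_l$ and $\mathbb P[U\subseteq A]\le\pi^U$.

The conditional covariance matrix of the indicators of $A\setminus U$ has the form $\Lambda-Q$, where $\Lambda$ is diagonal with $\Lambda_{ll}\le\pi_l$, and $Q$ is entrywise nonnegative. It is positive semidefinite, so $|z|^\top Q|z|\le z^\top\Lambda z$. Hence the conditional variance of $z(A\setminus U)$ is at most $2\|z\|_\pi^2$.

The conditional mean is $\langle\pi,z\rangle-\langle\pi-\pi',z\rangle$. We have $0\le\pi-\pi'\le\pi$, and the second property gives $\sum_l(\pi_l-\pi'_l)\le|U|$. By Cauchy–Schwarz, for every $z\in\mathbb R^n$,
$$\mathbb E\big[z(A\setminus U)^2\mid U\subseteq A\big]\le2\|z\|_\pi^2+\big(|\langle\pi,z\rangle|+\sqrt{|U|}\,\|z\|_\pi\big)^2.\tag{5}$$
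If $\langle\pi,z\rangle=0$, this is $(2+|U|)\|z\|_\pi^2\le3^{|U|}\|z\|_\pi^2$, which proves part 1.

For part 2, it suffices to treat a single size $k'\in[k/c,k]$. Its marginals $\tilde\pi$ satisfy $\pi/c\le\tilde\pi\le\pi$, which gives the first two inequalities. If $\langle\pi,z\rangle=0$, then $|\langle\tilde\pi,z\rangle|=(1-k'/k)|z_1|\le\|z\|_\pi$. So (5), applied with $\tilde\pi$, gives the bound $(4+2|U|)\|z\|_\pi^2\le6^{|U|}\|z\|_\pi^2$.

Part 3 holds because each left-hand side in Definition 2.1 is the expectation of a nonnegative function. ∎

*Proof of Theorem 3.1.* Let $\bar{\mathbb P}$ be the average of the $m$ conditional laws. It may be random, but it is always $K_0$-diffuse. Put $\eta=\zeta^2\kappa^{r+1}$ and $s=(r+1)/\kappa$.

Consider the events $\{U\subseteq A\}$ with $|U|\le r+1$ and $\{A\cap B=\emptyset\}$ with $|B|\le\lceil L/\kappa\rceil$. There are at most $2(2n)^s$ of them. For each, the Azuma–Hoeffding inequality shows that $\hat{\mathbb P}$ and $\bar{\mathbb P}$ differ by more than $\eta$ with probability at most $2e^{-2m\eta^2}$. Since $m\eta^2\ge s\ln(8n/\beta)$, all these differences are at most $\eta$ with probability at least $1-\beta$. Assume that this happens.

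(a) If $\pi(B)\ge L-1$, then $B$ has a subset of weight at least $L-1$ with at most $\lceil L/\kappa\rceil$ items. Hence
$$\hat{\mathbb P}[A\cap B=\emptyset]\le K_0e^{-(L-1)/K_0}+\eta\le\epsilon/10+\epsilon/10.$$

(b) Since $\eta\le\pi^U$, we have $\hat{\mathbb P}[U\subseteq A]\le(K_0^{|U|}+1)\pi^U\le K^{|U|}\pi^U$.

(c) The left-hand side equals $\sum_{l,l'\notin U}z_lz_{l'}\hat{\mathbb P}[U\cup\{l,l'\}\subseteq A]$. Replacing $\hat{\mathbb P}$ by $\bar{\mathbb P}$ changes it by at most
$$\eta\|z\|_1^2\le\eta\kappa^{-2}\langle\pi,|z|\rangle^2\le\zeta^2\pi^U\langle\pi,|z|\rangle^2,$$
because $|U|\le r-1$. Now apply Definition 2.1 to $\bar{\mathbb P}$. ∎

*Proof of Proposition 3.1.* For $\nu\in\mathcal N$, write $\xi_{l,<b}=\sum_{b'<b}\xi_{lb'}$ and define
$$F(\nu)=\hat{\mathbb E}\sum_{i\in A}c_i\sum_{b\in[q]}\xi_{ib}\prod_{l\in A\setminus\{i\}}(1-\xi_{l,<b}).$$
Note that $\sum_i\pi_i\xi_{ib}=\ell/q$ for each $b$. The proposition follows from three estimates.

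*Step 1: $|F(\nu)-\varphi(\nu)|\le\epsilon/5$.* Expand the product as a sum over subsets $S\subseteq A\setminus\{i\}$. The subsets of size $d$ contribute
$$(-1)^d\sum_{i,b}\xi_{ib}\sum_{S\not\ni i,\ |S|=d}\hat{\mathbb E}\big[c_i\mathbb 1(S\cup\{i\}\subseteq A)\big]\prod_{l\in S}\xi_{l,<b}=\frac{(-1)^d\ell^{d+1}}{d!}\,\mathbb E_{\nu^{\otimes(d+1)}}h_d .$$
Thus $\varphi(\nu)$ collects the terms with $d<r$. By the Bonferroni inequalities and $c\ge0$, the remainder is at most the absolute value of the term $d=r$. By (b), (3) and $r!\ge(r/e)^r$, this is at most
$$\frac{(K\ell)^{r+1}}{r!}\le KL\,(e/8)^r\le KL\,e^{-8KL}\le e^{-L}\le\frac\epsilon5 .$$

*Step 2: for every $\sigma$ there is $\nu\in\mathcal N$ with $F(\nu)\ge R(\sigma)-\epsilon/5$.* Starting at $0$, lay out consecutive intervals $I_i$ of length $\pi_i$ in the order $\sigma$. Let $\ell\nu(i,b)$ be the length of $I_i\cap[(b-1)\ell/q,\,b\ell/q)$. Then $\nu\in\mathcal N$.

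Let $B$ be the set of items with $I_i\subseteq[0,\ell]$. Either $B=[n]$ or $\pi(B)\ge L-1$. In both cases $\hat{\mathbb P}[A\cap B=\emptyset]\le\epsilon/5$, by (a) and because assortments are nonempty.

Suppose that $A$ meets $B$, and let $i$ be the first item of $A$ under $\sigma$. Since $B$ is a prefix of $\sigma$, we have $i\in B$, so $\sum_b\xi_{ib}=1$. If $\xi_{ib}>0$, every item $l$ ranked after $i$ has $\xi_{l,<b}=0$. Hence the term of $i$ in $F$ equals $c_i$. All other terms are nonnegative, which proves the estimate.

*Step 3: $\mathbb E\,R(\sigma_\nu)\ge F(\nu)-\epsilon/5$.* The quantity $F(\nu)$ is the expected total reward of the items of $A$ whose label is finite and minimal in $A$. This total exceeds the reward of the chosen item by at most the number of pairs in $A$ with equal finite labels. By (b), the expected number of such pairs is at most
$$\sum_{i<l}K^2\pi_i\pi_l\sum_b\xi_{ib}\xi_{lb}\le\frac{K^2}{2}\,q\Big(\frac\ell q\Big)^2\le\frac\epsilon5 .\qquad∎$$

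For $\delta\in\mathbb R^\Omega$, define the Euclidean norm $\|\delta\|_\circ^2=\sum_{i,b}\delta(i,b)^2/\pi_i$. Every $\nu\in\mathcal N$ has $\nu(i,b)/\pi_i\le1/\ell$, and therefore
$$\|\nu\|_\circ^2\le1/\ell.\tag{6}$$

**Lemma A.1.** Suppose that Assumption 3.1 holds, and let $1\le e\le d\le r-1$. Let $h:\Omega\to\mathbb R$ be obtained from $h_d$ by fixing all arguments except argument $e$. Then for all $\nu,\nu'\in\mathcal N$,
$$|\mathbb E_\nu h-\mathbb E_{\nu'}h|\le K^d\big(\sqrt q\,\|\nu-\nu'\|_\circ+2\zeta\big).$$

*Proof.* Let $(i_0,b_0)$ be argument $0$, and let $U$ be the set of items in the $d$ fixed arguments. If $|U|<d$, or if another fixed argument has block at least $b_0$, then $h=0$. Otherwise put
$$z_l=\frac1{\pi_l}\sum_{b<b_0}\big(\nu(l,b)-\nu'(l,b)\big).$$
Both laws give mass $1/q$ to every block, so $\langle\pi,z\rangle=0$. Also $\langle\pi,|z|\rangle\le2$, and $\|z\|_\pi\le\sqrt q\,\|\nu-\nu'\|_\circ$ by Cauchy–Schwarz. From the definition of $h_d$,
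$$\mathbb E_\nu h-\mathbb E_{\nu'}h=\frac{1}{\pi^U}\,\hat{\mathbb E}\big[c_{i_0}\mathbb 1(U\subseteq A)\,z(A\setminus U)\big].$$
By Cauchy–Schwarz, (b) and (c), its absolute value is at most
$$\frac1{\pi^U}\sqrt{K^d\pi^U}\sqrt{K^d\pi^U\big(\|z\|_\pi^2+4\zeta^2\big)}\le K^d\big(\|z\|_\pi+2\zeta\big).\qquad∎$$

*Proof of Proposition 3.2.* Draw $(\omega_1,\dots,\omega_M)$ from $\mu$. For $0\le s<M$, let $\nu_s$ be the conditional law of $\omega_M$ given $\omega_1,\dots,\omega_s$. These laws form a martingale. Feasibility gives $\nu_{M-1}\in\mathcal N$, so every $\nu_s$ lies in $\mathcal N$ by convexity. By exchangeability, $\nu_s$ is also the conditional law of $\omega_{s+1}$.

Martingale increments are orthogonal, so for $s\le s'$,
$$\mathbb E\|\nu_{s'}-\nu_s\|_\circ^2=\mathbb E\|\nu_{s'}\|_\circ^2-\mathbb E\|\nu_s\|_\circ^2 .$$
Split $[0,M-1]$ into $\lceil q/\zeta^2\rceil$ intervals of length $r$. By (6), the nondecreasing sequence $\mathbb E\|\nu_s\|_\circ^2$ grows by at most $\zeta^2/(q\ell)$ on one of them, say $[s,s+r]$. For this $s$,
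$$\mathbb E\|\nu_{s+e}-\nu_s\|_\circ\le\zeta/\sqrt{q\ell}\qquad(0\le e\le r).\tag{7}$$

Fix $d\le r-1$. Given $\omega_1,\dots,\omega_M$, draw $\omega'_1,\dots,\omega'_d$ independently from $\nu_s$. For $0\le e\le d$, let
$$H_e=\mathbb E\,h_d(\omega_{s+1},\dots,\omega_{s+e+1},\omega'_{e+1},\dots,\omega'_d).$$
By exchangeability, $H_d=\mathbb E_\mu h_d(\omega_1,\dots,\omega_{d+1})$. Given $\omega_1,\dots,\omega_s$, the $d+1$ arguments in $H_0$ are independent with law $\nu_s$. Thus $H_0=\mathbb E\big[\mathbb E_{\nu_s^{\otimes(d+1)}}h_d\big]$.

For $e\ge1$, the expressions $H_e$ and $H_{e-1}$ differ only in argument $e$. Condition on $\omega_1,\dots,\omega_{s+e}$ and $\omega'_{e+1},\dots,\omega'_d$. This fixes all other arguments, while argument $e$ has law $\nu_{s+e}$ in $H_e$ and law $\nu_s$ in $H_{e-1}$. Lemma A.1 and (7) give
$$|H_e-H_{e-1}|\le K^d\zeta\,(\ell^{-1/2}+2).$$
Summing over $e$ and $d$, and using $\ell\le L$ and $L\ge1$, we obtain
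$$|\Phi(\mu)-\mathbb E\,\varphi(\nu_s)|\le\sum_{d\ge1}\frac{\ell^{d+1}}{d!}\,dK^d\zeta\,(\ell^{-1/2}+2)=Ke^{K\ell}(\ell^{3/2}+2\ell^2)\zeta\le3KL^2e^{KL}\zeta=\frac\epsilon5 .$$
Some realization of $\nu_s$ is at least as good as the average. ∎

*Proof of Theorem 3.2.* Product measures are feasible for (4), so Proposition 3.1 gives $\Phi(\mu)\ge\max_\sigma R(\sigma)-2\epsilon/5$. All candidates in step 2 lie in $\mathcal N$. This step loses at most $\epsilon/5$ by Proposition 3.2, and step 3 loses at most $2\epsilon/5$ by Proposition 3.1.

Steps 1 and 2 take time $\mathrm{poly}(m)(nq)^{O(M)}$, and $q,M=\mathrm{poly}(1/\epsilon)$ for fixed $K$. In step 3 the labels stay independent after some of them are fixed. The probability that item $i$ has a given label and precedes the rest of $A_j$ is then a product of $|A_j|$ known numbers. So each conditional expectation takes polynomial time to compute. ∎

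*Proof of Theorem 3.3.* We use the standard bound for online gradient descent [17, Theorem 3.1]. On a convex set of diameter at most $\delta$, with gradient norms at most $\Gamma$ and steps $\delta/(\Gamma\sqrt t)$, the regret is at most $\frac32\delta\Gamma\sqrt T$. For $u$ we have $(\delta,\Gamma)=(\sqrt{2m},2G\sqrt N)$, and for $y$ these two values are interchanged. Each regret is therefore at most $\varrho=3\sqrt2\,G\sqrt{mNT}$.

Let $x^*$ solve (1), and write $a^t=a(\sigma^t)$ and $\bar u=\frac1T\sum_tu^t$. The two regret bounds, convexity and Theorem 3.2 give
$$\begin{aligned}
m\sum_t\big(D(u^t,p^t)-D(x^*,p^t)\big)-\sum_t\langle y^t,u^t-x^*\rangle&\le\varrho,\\
GT\|x^T-\bar u\|_1-\sum_t\langle y^t,a^t-u^t\rangle&\le\varrho,\\
\sum_t\langle y^t,a^t-x^*\rangle&\le2G\epsilon mT .
\end{aligned}$$
When we add these inequalities, the inner products cancel. Divide by $mT$ and replace each $p^t$ by $p$ to get
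$$\frac1T\sum_tD(u^t,p)+\frac Gm\|x^T-\bar u\|_1-D(x^*,p)\le2G\epsilon+9G\sqrt{\frac{\bar k}T}+\frac2T\sum_te_t .$$
By convexity and the subgradient bound, the first two terms sum to at least $D(x^T,p)$. ∎

*Proof of Corollary 3.1.* Assumption 3.1 holds with probability at least $1-\beta$. Let $p_j=p(A_j)$, and let $\hat p_j$ be the empirical frequencies. Then $\mathbb E\|\hat p_j-p_j\|_1\le\epsilon$ by Cauchy–Schwarz.

The output is uniform on a list of at most $T_0=\lceil n/\epsilon^2\rceil$ rankings, and there are at most $T_0n^{nT_0}$ such lists. Hoeffding's inequality and a union bound show that, for $C'$ large, the following both hold with probability at least $1-\beta$:

- $D(\hat p,p)\le2\epsilon$;
- for each such model, and for one fixed minimizer of $\mathrm{err}$, the average error on $A_1,\dots,A_m$ is within $\epsilon$ of $\mathrm{err}$.

Theorem 3.3 with $p^t=\hat p$ bounds the excess error on $A_1,\dots,A_m$ by $2\epsilon+9\epsilon+4\epsilon$. Passing to $\mathrm{err}$ costs another $2\epsilon$. ∎

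## B Proofs for Section 4

*Proof of Theorem 4.1.* Let $d=\lfloor\log_4(1/\epsilon)\rfloor$ and $n_0=ds$. For small $\epsilon$ we have $d\ge8$ and $s^2\le m\le n_0^{\theta d}$. Identify the parity variables with a set $V$ of $n_0$ products. Split $V$ into $V_1$ of size $s$ and $V_2$ of size $(d-1)s$. All limits below are as $s\to\infty$.

*Construction.* Draw each $A_j$ from the design. If $|A_j\cap V|=d$, replace $A_j\cap V$ by a fresh labeled set from the parity instance. The assortments remain independent with the correct law. Call $A_j$ *active* if it contains exactly one product $v_j$ of $V_1$ and exactly $d-1$ products of $V_2$.

Draw $i_j$ uniformly from $W_j=(A_j\cap V)\cup\{1\}$. If $A_j$ is active and $i_j\in\{1,v_j\}$, reset $i_j$ to $v_j$ when the label is one, and to the no-buy option when it is zero. Let $p_j$ be the point mass at $i_j$. Then
$$D(x,p)=2-2\,\mathrm{sc}(x),\qquad\mathrm{sc}(x):=\frac1m\sum_jx_{i_jj}.$$
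Put $s_0=\frac1m\sum_j1/|W_j|$.

*Null case.* Given the assortments, the $i_j$ are independent and uniform on the sets $W_j$. The score is linear, so it is maximized over $X$ by a ranking. We may assume that this ranking puts $V\cup\{1\}$ first, since doing so cannot lower the score. Each of the $(n_0+1)!$ orders of this set has expected score $s_0$. Since $m/(n_0\log n_0)\to\infty$, Hoeffding's inequality gives $\max_X\mathrm{sc}\le s_0+o(1)$ with probability $1-o(1)$.

*Planted case.* Rank first the products $v\in V_2$ with $z_v=1$, then the products $v\in V_1$ with $z_v=1$, and then the no-buy option. Call an active assortment *decisive* if $z$ vanishes on its products from $V_2$.

On a non-decisive assortment, this ranking picks $i_j$ with probability $1/|W_j|$. On a decisive one, the noiseless label is $z_{v_j}$. The ranking picks $v_j$ if $z_{v_j}=1$, and the no-buy option otherwise. It therefore picks $i_j$ with probability
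$$\frac2{d+1}\cdot\frac34=\frac1{|W_j|}+\frac1{2(d+1)} .$$
By the Poisson limit, the probability of being active tends to
$$e^{-1}\cdot\frac{e^{-(d-1)}(d-1)^{d-1}}{(d-1)!}\ge\frac1{8\sqrt d}.$$
With probability $1-o(1)$, the vector $z$ vanishes on a $1/2+o(1)$ fraction of $V_2$. An active assortment is then decisive with probability $2^{-(d-1)}+o(1)$. Given $z$, the pairs $(A_j,i_j)$ are independent. So with probability $1-o(1)$, the score of this ranking is at least
$$s_0+\frac{2^{-d}}{8\sqrt d\,(d+1)}-o(1)\ge s_0+4^{-d}-o(1)\ge s_0+\epsilon-o(1).$$
An $\epsilon$-optimal solution of (1) then has score at least $s_0+\epsilon/2-o(1)$.

Comparing the returned score with $s_0+\epsilon/4$ distinguishes the two cases with advantage at least $0.9-o(1)$. This contradicts Assumption 4.1. ∎

*Proof of Theorem 4.2.* Let $H$ be a graph on $n_0$ vertices, and let $w\ge3$. We may assume that $n_0$ exceeds any given computable function of $w$, since otherwise exhaustive search suffices. Form $H'$ by replacing each vertex of $H$ with $n_0$ pairwise nonadjacent copies, and each edge with a complete bipartite graph. Then $H'$ has a $w$-clique exactly when $H$ does.

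The products are the vertices and edges of $H'$, so $n\le n_0^4$. Each is offered independently with probability $\kappa=w^{-2}$. Choosing the edge $\{u,v\}$ from $A$ earns
$$\big(\kappa-\mathbb 1(u\in A)\big)\big(\kappa-\mathbb 1(v\in A)\big)\in[-1,1],$$
and every other choice earns zero.

Fix a ranking. Call an edge *good* if it follows both of its endpoints and precedes the no-buy option. Given that an edge is chosen, its earlier endpoints are absent, and its later endpoints are offered independently with probability $\kappa$. So the expected reward under the design is
$$\kappa^3\sum_{e\text{ good}}(1-\kappa)^{\mathrm{position}(e)-1}.$$
Let $v_w(j)$ be the least number of vertices of a balanced complete $w$-partite graph with at least $j$ edges, and put
$$\Psi_{w'}=\kappa^3\sum_{j\ge1}(1-\kappa)^{j+v_{w'}(j)-1}\qquad\text{for }w'\in\{w-1,w\}.$$

If $H$ has no $w$-clique, Turán's theorem shows that at least $v_{w-1}(j)$ vertices precede the $j$-th good edge. Every ranking then has expected reward at most $\Psi_{w-1}$.

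If $H$ has a $w$-clique, list copies of its vertices cyclically, each followed by its edges to the copies already listed. The $j$-th good edge has position $j+v_w(j)$ for all $j\le\binom w2n_0^2$. For large $n_0$, this ranking has expected reward at least $\Psi_w-w^{-8}/100$.

We have $v_w(j)\le v_{w-1}(j)$ for all $j$. At $j=\binom w2$, we have $v_w(j)=w$ and $v_{w-1}(j)\ge w+1$. Hence
$$\Psi_w-\Psi_{w-1}\ge\kappa^4(1-\kappa)^{w^2}\ge w^{-8}/4 .$$

Map the rewards to $[0,1]$ by $y\mapsto(1+y)/2$. The optimal expected rewards in the two cases are then separated by at least $12\epsilon$, where $\epsilon=w^{-8}/100$. Draw $m=n^2$ assortments; for large $n_0$ and fixed $\beta$, this exceeds $m_0$. By Hoeffding's inequality and a union bound over the $n!$ rankings, all values $R(\sigma)$ are within $\epsilon$ of their expectations with probability at least $0.99$.

The value of an $\epsilon$-optimal solution of (2) therefore decides whether $H$ has a $w$-clique. An algorithm with running time $f(\epsilon)(mn)^{o(\epsilon^{-1/8})}$ would do so in randomized time $f'(w)n_0^{o(w)}$, which contradicts the hypothesis by [11]. ∎
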